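# Compact Relaxations of Three-Layer Crossing Minimization Have a Linear Gap, Even with All Two-Layer Facets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound what cutting planes and extended formulations can achieve for multi-layer crossing minimization. Take any linear or semidefinite relaxation of polynomial size for the complete 3-layered graph with $N$ nodes per layer, where the instance enters through the objective function. Add all valid inequalities of the two 2-layer crossing polytopes. Then some instance needs $\Omega(N)$ crossings, while the relaxation has value $O(1)$. A linear relaxation with gap $N^{1-\varepsilon}$ needs $\exp(N^{\Omega(\varepsilon)})$ inequalities. No complexity assumption is used. The linear bound is optimal up to a logarithmic factor: a compact linear program has gap $O(n\log n)$ on proper layered graphs with $n$ nodes and any number of layers.

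**Keywords:** Crossing number, layered graphs, extended formulations, integrality gap

## 1 Introduction

In a (proper) *layered graph* $G$, each node belongs to one of several layers and each edge connects two neighboring layers. A *drawing* orders every layer. We write $\mathrm{cr}(G)$ for the least number of edge crossings in a drawing. Computing it is $\mathcal{NP}$-hard for two layers (Garey and Johnson, 1983), and for trees on many layers (Harrigan and Healy, 2011). Shahrokhi et al. (2001) give polylogarithmic approximations for a large class of 2-layered graphs. Fomin et al. (2025) study the parameterized complexity for a fixed number of layers.

Jünger, Lee, Mutzel and Odenthal (1997) formulated the problem as an integer program and found several classes of facets of the 2-layer polytope. For three layers, they use the cuts of the two bipartite parts. They conclude that a practical algorithm requires more knowledge of the polytope. Later work added odd-cycle inequalities (Healy and Kuusik, 1999) and semidefinite constraints (Buchheim et al., 2010, Chimani et al., 2012).

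We determine, up to a logarithmic factor, the best worst-case gap of a compact relaxation for three layers. We grant the relaxation a *complete* description of both 2-layer polytopes. We also grant it $N^k$ further inequalities, in any number of additional variables. For $1\le k\le N^{1/300}$, there is still an instance that needs $\Omega(N/k)$ crossings and receives the bound $O(k^3)$. For fixed $k$, the same holds for semidefinite programs. Optimizing over the 2-layer polytopes is already $\mathcal{NP}$-hard, so hardness of approximation would not imply these statements. We know of no earlier lower bound on the gap of all compact relaxations of this problem.

The method of lifting lower bounds from hierarchies to all small relaxations is due to Chan et al. (2016), Lee et al. (2015) and Kothari et al. (2017). See also arXiv:2612.35578 for recent exponential bounds. A gap linear in $N$ needs two further ingredients. The first is an instance in which nearly all nodes keep a fixed position, so that lifting enlarges it only by a constant factor. The second is a pair of lifting lemmas that tolerate a relative error of order $1/N$.

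Section 2 defines the relaxations, and Section 3 constructs the instances. Section 4 proves the lower bounds and Section 5 the upper bound.

## 2 The Formulation and Its Relaxations

The program of Jünger et al. (1997) has an ordering variable $x_{ij}$ for each pair $i<j$ of nodes in a layer. It has a crossing variable $c_{ef}$ for each pair of disjoint edges between the same two layers. A 0/1 vector $(x,c)$ is feasible if $x$ describes a drawing and $c_{ef}=1$ whenever $e$ and $f$ cross. The value $c_{ef}=1$ is also allowed when they do not cross. Let $\mathcal P(G)$ be the convex hull of the feasible vectors.

If $G$ has three layers, we call its bipartite parts $G'$ (layers 1, 2) and $G''$ (layers 2, 3) *upper* and *lower*. Let $\mathcal R(G)$ be the set of points whose restrictions lie in $\mathcal P(G')$ and $\mathcal P(G'')$. Thus $\mathcal R(G)$ satisfies every 2-layer cut, known or unknown. For a subgraph $H$, let $c(H)$ be the sum of the variables $c_{ef}$ with $e,f\in E(H)$.

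**Lemma 1.** *Fix a drawing of $G$. Let $0\le c\le1$, with $c_{ef}=1$ whenever $e$ and $f$ cross, and let all entries of $x$ be $\frac12$. Then $(x,c)\in\mathcal P(G)$.*

*Proof.* The drawing and its mirror image have the same crossings and complementary ordering variables. The remaining crossing variables can be chosen freely in $\{0,1\}$. □

Hence the minimum of $c(G)$ over $\mathcal R(G)$ is exactly $\mathrm{cr}(G')+\mathrm{cr}(G'')$. For the four 3-layered graphs solved by Jünger et al., this gives 25, 19, 89 and 12, against the optima 27, 21, 91 and 13.

Let $K_N$ be the complete proper 3-layered graph with $N$ nodes per layer. A *linear relaxation of size $s$* is a set $Q\supseteq\mathcal P(K_N)$ that is a projection of a set defined by linear equations and $s$ linear inequalities. A *semidefinite relaxation of size $s$* has a linear matrix inequality of order $s$ instead. The *gap* is the largest ratio of $\mathrm{cr}(H)$ to the minimum of $c(H)$, over subgraphs $H\subseteq K_N$ with $\mathrm{cr}(H)>0$.

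As usual, $Q$ does not depend on $H$. Otherwise the single inequality $c(H)\ge\mathrm{cr}(H)$ would be exact. Our results concern the bound before branching.

Some relaxations contain only those feasible vectors in which $c$ records the crossings exactly. Allowing $c$ to increase adds at most $N^4$ inequalities and changes no minimum. So our results also apply to such a relaxation taken alone, with $k+4$ in place of $k$.

## 3 The Hard Instances

Let $\Sigma$ be a finite set. A function on $\Sigma^n$ has *degree* at most $t$ if it is a sum of functions of at most $t$ coordinates each. A *pseudo-expectation of order $d$* is a linear functional $\tilde{\mathbb E}$ on the functions of degree at most $2d$ such that:

- $\tilde{\mathbb E}1=1$;
- $\tilde{\mathbb E}g^2\ge0$ if $g$ has degree at most $d$;
- $\tilde{\mathbb E}g\ge0$ if $g\ge0$ and $g$ depends on at most $2d$ coordinates.

Every sum-of-squares pseudo-expectation of degree $4d$ has these properties.

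**Theorem 1. [Grigoriev, 2001, Schoenebeck, 2008]** *For every $t\ge1$ there are an unsatisfiable 3-CNF formula with $O(t)$ variables and clauses, and a pseudo-expectation of order $t$ on its assignments, such that the violation indicator of each clause has value $0$.*

A *bundle* consists of $W$ leaves in one layer, all joined to the same *root*. We will attach bundles to a small graph, the *core*.

**Theorem 2.** *For every $d\ge3$ there is a 3-layered core with $O(d^2)$ nodes and edges, whose nodes are partitioned into groups $1,\dots,n$, with the following property. For every $W\ge1$, attaching $O(d)$ bundles gives a graph $H$ such that:*

*(i) $\mathrm{cr}(H')=\mathrm{cr}(H'')=0$.*

*(ii) $\mathrm{cr}(H)\ge W$.*

*(iii) Let $|\Sigma|\ge64$. For each $\sigma\in\Sigma^n$ the nodes can be given distinct labels from a totally ordered set, so that bundle leaves have constant labels and the labels in group $i$ depend only on $\sigma_i$. The drawing sorted by labels has $F(\sigma)=O(d^4W)$ crossings. Moreover, $\tilde{\mathbb E}F=O(d^3)$ for a pseudo-expectation of order $d$ that does not depend on $W$.*

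*Proof.* Take the formula of Theorem 1 with $t=6d$.

**Conditions.** We introduce Boolean *tokens*: constants $\mathbf 0$ and $\mathbf 1$, a token $t_\ell$ for each literal, and a token $t_C$ for each clause. A *condition* has the form "$Y\le X$ or $Y'\le X'$". For each variable $v$ and each clause $C=\ell_1\vee\ell_2\vee\ell_3$ we impose

$$
\begin{array}{ll}
\text{(a)} & \mathbf 1\le t_v\ \text{ or }\ \mathbf 1\le t_{\bar v},\\
\text{(b)} & t_{\ell_1}\le t_C\ \text{ or }\ t_{\ell_2}\le t_C,\\
\text{(c)} & t_C\le\mathbf 0\ \text{ or }\ t_{\ell_3}\le\mathbf 0.
\end{array}
$$

These conditions cannot all hold. Otherwise the literals with $t_\ell=0$ would be consistent and would meet every clause.

Given an assignment $z$, set $t_\ell=1$ exactly if $\ell$ is false, and set $t_C=t_{\ell_1}t_{\ell_2}$. Then (a) and (b) hold, and (c) fails only if $z$ violates $C$. The tokens of one condition depend on at most three variables of $z$.

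Give the tokens and conditions the *sites* $3,6,\dots,L-3$, in the order

$$\mathbf 0,\quad\text{conditions (c)},\quad\text{tokens }t_C,\quad\text{conditions (b)},\quad\text{tokens }t_\ell,\quad\text{conditions (a)},\quad\mathbf 1.$$

Then $L=O(d)$, and every condition lies to the right of its $X,X'$ and to the left of its $Y,Y'$.

**The graph.** It has three kinds of parts.

1. The *fence* has nodes $v_0,\dots,v_{2L}$ in layer 2. Node $v_j$ has a bundle in layer 3 if $j$ is even, and in layer 1 if $j$ is odd. For $0\le j<L$, a node $g_j$ in layer 3 is joined to $v_{2j},v_{2j+1},v_{2j+2}$.

2. A token with site $l$ is a node in layer 1 joined to $v_{2l+1}$. If it is $\mathbf 0$, it is also joined to $v_{2l}$. If it is $\mathbf 1$, it is also joined to $v_{2l+2}$.

3. A condition with site $i$ has two *chains*, one from $X$ to $Y$ and one from $X'$ to $Y'$. A chain between tokens with sites $l<r$ is a path
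$$u_{2l},\,m_{2l},\,u_{2l+1},\,m_{2l+1},\,\dots,\,m_{2r+1},\,u_{2r+2}.$$
Its ends are the two tokens, and its other nodes are new. The $m_j$ lie in layer 2. Node $u_j$ lies in layer 1 for even $j$ and in layer 3 for odd $j$. The subpath $m_{2i-1},u_{2i},m_{2i}$ is its *knot*. In the first chain, both ends of the knot have a bundle in layer 1. In the second chain, the center of the knot has a bundle in layer 2.

The size bounds are clear. Both bipartite parts are forests of caterpillars, which proves (i).

**Proof of (ii).** Suppose a drawing has fewer than $W$ crossings. Then each bundle contains an uncrossed edge. Choose one and call it a *wall*. We use one observation repeatedly: an edge disjoint from a wall, and in the same bipartite part, has both ends on the same side of that wall.

By this observation, no even fence node lies between two other neighbors of $g_j$. So $v_{2j}$ and $v_{2j+2}$ are consecutive among the even fence nodes, and $v_{2j+1}$ lies between them. After a reflection, $v_0<v_1<\dots<v_{2L}$.

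Give a token with site $l$ the value 0 if it lies left of the wall at $v_{2l+1}$, and the value 1 otherwise. The extra edges give $\mathbf 0$ and $\mathbf 1$ their proper values. Hence some condition fails, say at site $i$. Both of its chains then run from a token of value 0 to a token of value 1.

In such a chain, $m_{2l}<v_{2l+1}$. If $m_j<v_{j+1}$, then the path $m_j,u_{j+1},m_{j+1}$ lies left of the wall at $v_{j+2}$. By induction, $m_{2i-1}<v_{2i}$. The same argument from the right end gives $m_{2i}>v_{2i}$.

Write $m,u,m'$ for the first knot and $\hat m,\hat u,\hat m'$ for the second. We have $\hat m'>m$ and $\hat m<m'$. So $\hat u$ lies between the walls at $m$ and $m'$, and so does the wall at $\hat u$. This wall separates $m$ from $m'$, and the path $m,u,m'$ crosses it. This is a contradiction.

**Drawings for (iii).** For an assignment $z$, we define a drawing $\mathcal D(z)$ by horizontal coordinates. Ties are broken by a fixed numbering of the nodes.

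Place $v_j$ at $j/2$ and $g_j$ at $j+\frac12$. Place each token at its site plus its value. Place each inner chain node $u_j$ at $j/2$.

For each satisfied condition, with site $i$, choose by a fixed rule one chain whose inequality holds, and *retract* it:

- If its left token is 1, add 1 to the coordinates of the $u_j$ with $2l<j<2i$, and put $\rho=i+0.4$.
- Otherwise its right token is 0. Subtract 1 from the coordinates of the $u_j$ with $2i<j<2r+2$, and put $\rho=i-0.4$.

In every chain, $u_j$ and $u_{j+1}$ are now at distance $\frac12$. Place $m_j$ halfway between them. Then move the three nodes of each knot as follows.

| Knot | Coordinates |
|---|---|
| retracted chain | $\rho-0.01,\ \rho,\ \rho+0.01$ |
| first chain, not retracted | $i-0.3,\ i,\ i+0.3$ |
| second chain, not retracted | $i-0.3,\ i+0.35,\ i+0.3$ |

Finally, give each bundle the coordinate of its root. Bundles are then vertical and do not cross each other. No core node shares a coordinate with a leaf in its layer.

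In the lower part, the bundles stand at integers and no edge passes an integer. In the upper part, the fence bundles stand at the points $j+\frac12$, and no edge passes such a point.

Every other bundle is at distance between $0.3$ and $0.41$ from the site of its condition. Upper chain edges outside knots stay within $\frac14$ of an integer. Edges from tokens to the fence are far from the sites of conditions. So such a bundle can only be crossed by the other knot of its own condition. If one chain is retracted, the two knots occupy disjoint intervals. We conclude:

$$\text{a bundle is crossed in }\mathcal D(z)\text{ only if it belongs to condition (c) of a clause violated by }z.\tag{1}$$

As $z$ varies, each node stays in an interval of length 1, and each edge spans less than 1. A core edge can therefore cross, over all $z$, only $O(1)$ edges of each chain and $O(1)$ other core edges. Hence

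$$\text{only }O(d^3)\text{ pairs of core edges ever cross.}\tag{2}$$

**Labels.** In each layer, the order of the bundles does not depend on $z$. This is why the two knots of a condition have their leaves in different layers.

Give a leaf in the $j$-th bundle of its layer the label $(j-\frac12,\,0,\,\text{its number})$. Give a core node the label

$$(\text{number of bundles to its left in its layer},\ \text{its coordinate},\ \text{its number}).$$

Sorting the labels lexicographically reproduces $\mathcal D(z)$.

The six knot nodes of a condition form one group. Every other core node is a group by itself. The coordinate of a node depends on at most three variables of $z$, and its range meets the bundles of at most one condition. So the labels of a group depend on at most six variables, and there are at most 64 possible tuples of labels.

For each group $i$, map $\Sigma$ onto these tuples. Let $\sigma_i(z)$ be a fixed preimage of the tuple that occurs in $\mathcal D(z)$. Substituting $\sigma(z)$ turns the pseudo-expectation of Theorem 1 into one of order $d$ on $\Sigma^n$.

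Each crossing indicator depends on at most four groups, so its value under $\tilde{\mathbb E}$ is at most 1. If it involves a bundle edge, its value is 0 by (1). With (2) we get $\tilde{\mathbb E}F=O(d^3)$.

To obtain $F(\sigma)=O(d^4W)$, it suffices to show that two bundles never cross, for any $\sigma$. Leaves and odd fence nodes have constant labels. These nodes, together with any one group, are ordered as in some $\mathcal D(z)$. This settles the case where the two roots share a group, or one root is an odd fence node.

Two cases remain. Bundles of different conditions are separated in both layers by an odd fence node and its bundle. Different even fence nodes are separated by an odd fence node, so they are ordered like their leaves. □

## 4 Polyhedral and Semidefinite Lower Bounds

Let $H$ be as in Theorem 2, with $\nu$ core nodes. Choose $W$ maximal such that the bundles have at most $N/2$ leaves in total. Then $W=\Omega(N/d)$ for the values of $d$ used below.

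Let $\nu q\le N/2$. Place the leaves and $q$ copies of each group in $K_N$. Each $a\in[q]^n$ selects one copy of each group, and thus a copy $H_a\subseteq K_N$ of $H$. For $y\in\Sigma^{n\times q}$, put $y_a=(y_{1a_1},\dots,y_{na_n})$.

Let $\kappa=\tilde{\mathbb E}F+1=O(d^3)$ and $f=F-\kappa$. Then $f$ has degree at most 4, and $\tilde{\mathbb E}f=-1$.

A *factorization of order $r$* is a representation $f(y_a)=\operatorname{tr}(A_aB_y)$ with positive semidefinite $r\times r$ matrices. It is *nonnegative* if the matrices are diagonal.

**Lemma 2.** *Let $Q$ be a relaxation of size $s$. Suppose that $c(H_a)\ge\kappa$ holds on $Q\cap\mathcal R(K_N)$ for every $a$. Then $f$ has a factorization of order $s+2N^4+1$. It is nonnegative if $Q$ is linear.*

*Proof.* Call a pair of edges *relevant* if some $H_a$ contains both. Let $Z$ be the box defined by $x=\frac12$, $0\le c\le1$, and $c_{ef}=1$ for all pairs that are not relevant.

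Take a crossing-free drawing of $H'$. Replace each core node by its copies, placed consecutively, and add the unused nodes anywhere. No relevant pair crosses. The same works for $H''$, so Lemma 1 gives $Z\subseteq\mathcal R(K_N)$.

Given $y$, label copy $\alpha$ of group $i$ according to $y_{i\alpha}$. Sort by labels and extend the result to a drawing of $K_N$. Let $w_y\in Z$ record the crossings of the relevant pairs. By Lemma 1, $w_y\in\mathcal P(K_N)\subseteq Q$. At this point $c(H_a)=F(y_a)$.

The set $Q\cap Z$ has size at most $s+2N^4$, contains all $w_y$, and satisfies $c(H_a)\ge\kappa$. We now use the standard duality argument (Yannakakis, 1991, Fiorini et al., 2015). On the feasible set, $c(H_a)-\kappa$ equals a nonnegative constant plus the inner product of a dual solution with the slack vector or matrix. In the semidefinite case, one first passes to the smallest face of the cone containing the feasible slack matrices, so that Slater's condition holds. Evaluating at a preimage of each $w_y$ gives the factorization. □

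The next lemma adapts the rectangle decompositions of Göös et al. (2016) and Kothari et al. (2017). We need a large alphabet and an exponentially small error, so we give a full proof.

**Lemma 3.** *Let $p\ge n$ be prime, $\Sigma=\mathbb F_p$ and $q=p^{80}-1$. Let $f:\Sigma^n\to[0,M]$ have degree at most $2d$, with $\tilde{\mathbb E}f=-1$ for a pseudo-expectation of order $d$. Then every nonnegative factorization has order at least $p^d/(2M)$.*

*Proof.* Let $V=\mathbb F_p^{80}$ and identify $[q]$ with $V\setminus\{0\}$. We use only those $y$ with $y_{i\alpha}=\langle\alpha,b_i\rangle$ for some $b\in V^n$. Write $a\cdot b=(\langle a_i,b_i\rangle)_i$.

Let $\chi_t$, $t\in\mathbb F_p^n$, be the characters of $\Sigma^n$, and let $|t|$ be the size of the support of $t$. Put
$$D=\sum_{|t|\le2d}\tilde{\mathbb E}[\bar\chi_t]\,\chi_t.$$
Then $D$ is real, and $\mathbb E[Df]=-1$ under the uniform distribution. The sum has at most $(np)^{2d}\le p^{4d}$ terms, each of modulus at most 1.

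*Claim.* Let $X,Y\subseteq V^n$ each be constant on the coordinates in $I$. Put $u=p^{160(n-|I|)}$ and $\delta=|X||Y|/u\le1$. Then
$$\frac1u\sum_{a\in X,\,b\in Y}D(a\cdot b)\ \ge\ -p^{5|I|-d}\sqrt\delta.\tag{3}$$

We use downward induction on $|I|$, and for fixed $I$ induction on $|X||Y|$. The claim is clear if $\delta=0$ or $|I|\ge d$. Otherwise, call $X$ *spread* if, for every nonempty $J$ disjoint from $I$, each value of $a_J$ occurs in at most a fraction $p^{-60|J|}$ of $X$.

*Case 1: one of the sets, say $X$, is not spread.* Then some value of $a_J$ occurs in a fraction $\tau>p^{-60j}$ of $X$, where $j=|J|$. Let $X_0$ be this part of $X$. Split $Y$ by the value of $b_J$ into at most $p^{80j}$ parts $Y_\beta$, with fractions $\tau_\beta$. Note that $\sum_\beta\sqrt{\tau_\beta}\le p^{40j}$.

Apply induction to $(X\setminus X_0)\times Y$ with $I$, and to each $X_0\times Y_\beta$ with $I\cup J$. The left side of (3) is then at least $-p^{5|I|-d}\sqrt\delta$ times
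$$\sqrt{1-\tau}+p^{-75j}\sqrt\tau\sum_\beta\sqrt{\tau_\beta}\ \le\ 1-\frac\tau2+p^{-35j}\sqrt\tau\ \le\ 1.$$

*Case 2: both sets are spread.* Let $t$ have support $T$ disjoint from $I$, and let $h_t$ be the average of $\chi_t(a\cdot b)$ over $X\times Y$. The matrix $(\chi_t(a\cdot b))$, indexed by $a_T$ and $b_T$, has orthogonal rows and norm $p^{40|t|}$. The distributions of $a_T$ and $b_T$ have Euclidean norm at most $p^{-30|t|}$. Hence $|h_t|\le p^{-20|t|}$.

Now average the terms of $D$ over $X\times Y$. Those with more than $d$ support coordinates outside $I$ contribute at least $-p^{4d-20d}$.

Let $\phi$ be the indicator that $\sigma_I$ equals the constant value of $(a\cdot b)_I$. Since $|I|<d$, the other terms include all choices of $t_I$. They sum to
$$p^{|I|}\sum_{t_I=0,\ |t|\le d}h_t\,\tilde{\mathbb E}[\phi\bar\chi_t]\ \ge\ p^{|I|}\,\tilde{\mathbb E}[\phi]\Big(1-\sum_{j\ge1}(np)^jp^{-20j}\Big)\ \ge\ 0.$$
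Here we used $|\tilde{\mathbb E}[\phi\bar\chi_t]|\le\tilde{\mathbb E}[\phi]$, which holds because at most $2d$ coordinates are involved. So the average of $D$ is at least $-p^{-16d}$, and the claim follows.

A nonnegative factorization of order $r$ writes $f(a\cdot b)$ as a sum of $r$ nonnegative matrices of rank at most one. Extend them by zero to the rows in which some $a_i=0$. Each is $M$ times a convex combination of indicators of sets $X\times Y$.

If all $a_i\ne0$ and $b$ is uniform, then $a\cdot b$ is uniform. So (3) with $I=\emptyset$ gives
$$-rMp^{-d}\ \le\ (1-p^{-80})^n\,\mathbb E[Df]\ \le\ -\tfrac12.\qquad\square$$

**Theorem 3.** *There is a constant $C$ such that the following holds for all large $N$ and $1\le k\le N^{1/300}$. For every linear relaxation $Q$ of size at most $N^k$, there are a subgraph $H\subseteq K_N$ and a point of $Q\cap\mathcal R(K_N)$ with*
$$\mathrm{cr}(H)\ge\frac{N}{Ck}\qquad\text{and}\qquad c(H)\le Ck^3.$$

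*Proof.* Choose a prime $p$ between $N^{1/100}$ and $2N^{1/100}$, and let $d=\lceil100(k+9)\rceil$. For large $N$ we have $n\le\nu\le p$ and $\nu p^{80}\le N/2$.

If the hypothesis of Lemma 2 held, $f$ would have a nonnegative factorization of order at most $N^{k+4}$. But Lemma 3 with $M=N^4$ requires order at least $N^{k+5}/2$. So some point of $Q\cap\mathcal R(K_N)$ has $c(H_a)<\kappa$ for some $a$, while $\mathrm{cr}(H_a)\ge W$. □

In particular, for fixed $0<\varepsilon\le1/75$, gap $N^{1-\varepsilon}$ requires $\exp(\Omega(N^{\varepsilon/4}))$ inequalities in addition to all 2-layer facets.

For semidefinite relaxations we use the degree reduction of Lee et al. (2015). Their quantitative bound needs $q$ to exceed $M$, which would cost us the linear gap. We replace their entropy argument by a Chebyshev polynomial, so that $q$ only has to be polynomially larger than $\sqrt M$.

**Lemma 4.** *Let $M\ge1$, and let $f:\Sigma^n\to[0,M]$ have degree at most $2d$, with $\tilde{\mathbb E}f=-1$ for a pseudo-expectation of order $d$. Represent $\tilde{\mathbb E}g$ as $\mathbb E[Dg]$ under the uniform distribution, and let $\Gamma=\max|D|$. Suppose $f$ has a factorization of order $r$, and put*
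$$\Lambda=512\,r\,\Gamma^2M^2,\qquad j=\big\lceil\sqrt{8\Gamma M}\,\log_2\Lambda\big\rceil.$$
*Then $(nj/q)^{d+1}>1/\Lambda$.*

*Proof.* Put $\theta=(nj/q)^{d+1}$ and $\eta=1/(8M)$, and suppose $\theta\le1/\Lambda$. Let $a$ and $y$ be uniform. Note that $\Gamma\ge1$.

After restricting to the range of $\mathbb E_aA_a$ and changing the basis, we may assume $\mathbb E_aA_a=I$. Then $\operatorname{tr}B_y=\mathbb E_af(y_a)\le M$. Replace $A_a$ by 0 whenever $\operatorname{tr}A_a>2r$. This affects at most half of all $a$. Define
$$h(y)=\mathbb E_a[D(y_a)A_a].$$
The eigenvalues of $h(y)$ lie in $[-\Gamma,\Gamma]$, and $\mathbb E_y\operatorname{tr}(h(y)B_y)\le-\frac12$. So the negative part of the least eigenvalue has mean at least $4\eta$. It follows that
$$\Pr[\lambda_{\min}(h(y))\le-2\eta]\ \ge\ 2\eta/\Gamma.\tag{4}$$

Let $\psi$ be a real polynomial of degree $j$, and let $P(y)=\psi(h(y))$. The entries of $P$ have degree at most $nj$ in $y$. Expand $P$ in a real orthonormal product basis whose factors include the constant function. Let $P_a$ be the sum of the terms that involve more than $d$ of the coordinates selected by $a$. By a union bound, each term belongs to $P_a$ with probability at most $\theta$.

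Let $|\cdot|$ be the Frobenius norm, and write $\|\cdot\|^2=\mathbb E_{a,y}|\cdot|^2$. Put
$$U=A_a^{1/2}P,\qquad U_1=A_a^{1/2}P_a,\qquad U_0=U-U_1.$$
Orthogonality gives $\|U_0\|\le\|U\|\le\|P\|$ and $\|U_1\|^2\le2r\theta\|P\|^2$.

Once $a$ and the unselected coordinates are fixed, $U_0$ has degree at most $d$ in $y_a$. Thus $\mathbb E[D(y_a)|U_0|^2]\ge0$. Since $|U|^2-|U_0|^2=\langle U+U_0,U_1\rangle$, we obtain
$$\mathbb E\operatorname{tr}(hP^2)=\mathbb E[D(y_a)|U|^2]\ \ge\ -2\Gamma\sqrt{2r\theta}\,\|P\|^2\ \ge\ -\eta\|P\|^2.$$
In other words,
$$\mathbb E\operatorname{tr}\big((h+\eta I)\,\psi(h)^2\big)\ \ge\ 0.\tag{5}$$

Take $\psi(\lambda)=T_j(1-(\lambda+\eta)/\Gamma)$, where $T_j$ is the Chebyshev polynomial. On $[-\eta,\Gamma]$ we have $|\psi|\le1$. For $\lambda\le-2\eta$ we have
$$\psi(\lambda)\ \ge\ \tfrac12\big(1+\sqrt{\eta/\Gamma}\big)^j\ \ge\ \tfrac12\,2^{j\sqrt{\eta/\Gamma}}\ \ge\ \Lambda/2.$$
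Eigenvalues below $-\eta$ contribute nothing positive to (5). By (4), the left side of (5) is therefore at most
$$2\Gamma r-\frac{2\eta}{\Gamma}\cdot\eta\cdot\frac{\Lambda^2}{4}\ =\ 2\Gamma r\,(1-2\Lambda)\ <\ 0.$$
This is a contradiction. □

**Theorem 4.** *For each fixed $k\ge1$ and all $N\ge N_0(k)$, the conclusion of Theorem 3 also holds for every semidefinite relaxation of size at most $N^k$.*

*Proof.* Take $d=\lceil3k\rceil+18$, $|\Sigma|=64$ and $q=\lfloor N/(2\nu)\rfloor$. By Theorem 2, the numbers $n$, $\nu$ and $\Gamma$ depend only on $k$, and we may take $M=O_k(N)$.

If the hypothesis of Lemma 2 held, Lemma 4 would apply with $r\le N^{k+4}$. Then $\Lambda=O_k(N^{k+6})$ and $j=O_k(\sqrt N\log N)$. For large $N$ this gives
$$(nj/q)^{d+1}\le N^{-(d+1)/3}\le N^{-k-6-1/3}<1/\Lambda,$$
contrary to Lemma 4. We conclude as in Theorem 3. □

## 5 A Nearly Optimal Class of Cuts

The *vertex-exchange graph* of a layered graph (Healy and Kuusik, 1999) has the ordering variables as nodes. Each variable $c_{ef}$ gives an edge between the two ordering variables that compare the ends of $e$ and $f$. This edge is *negative* if $e$ and $f$ cross when the layers are sorted by node index. A cycle is *odd* if it has an odd number of negative edges.

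An uncrossed pair forces its two ordering variables to differ if the edge is negative, and to agree otherwise. Hence every odd cycle $\mathcal C$ yields the valid inequality of Healy and Kuusik,
$$\sum_{ef\in\mathcal C}c_{ef}\ \ge\ 1.\tag{6}$$

Form the double cover of the vertex-exchange graph in which the negative edges change sheets, and give it the lengths $c\ge0$. Then (6) says that the two copies of each node are at distance at least 1. So (6) can be separated by shortest paths, and distance variables give a formulation of polynomial size.

**Theorem 5. [Randerath et al., 2001, Fulek et al., 2013, Brückner et al., 2022]** *A proper layered graph has a crossing-free drawing if and only if its vertex-exchange graph has no odd cycle.*

**Theorem 6.** *Let $H$ be a proper layered graph with $n\ge2$ nodes and any number of layers. If $c\ge0$ satisfies (6), then $\mathrm{cr}(H)\le O(n\log n)\cdot c(H)$.*

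*Proof.* Garg et al. (1996) prove the following. If $t$ pairs of nodes are each at distance at least 1, then all pairs can be separated by deleting a number of edges that is $O(\log(t+1))$ times the total length.

Apply this to the double cover. We obtain at most $\alpha\,c(H)$ pairs $e,f$ that meet all odd cycles, where $\alpha=O(\log n)$. Delete one edge of each pair from $H$. By Theorem 5, the rest has a crossing-free drawing. Reinserting the edges gives $\mathrm{cr}(H)\le\alpha\,m\,c(H)$, where $m=|E(H)|$. This suffices if $m\le4n$.

If $m>4n$, we follow the sampling proof of the crossing lemma. Keep each node independently with probability $\pi=4n/m$. By the previous paragraph and Euler's formula, the induced subgraph $S$ satisfies $|E(S)|-3|V(S)|\le\alpha\,c(S)$. Taking expectations gives $\pi n\le\alpha\pi^4c(H)$. Hence
$$c(H)\ \ge\ \frac{m^3}{64\alpha n^2}\ \ge\ \frac{m^2}{16\alpha n}\ \ge\ \frac{\mathrm{cr}(H)}{16\alpha n}.\qquad\square$$

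Thus the best gap of a polynomial-size linear or semidefinite relaxation of $\mathcal P(K_N)$ lies between $\Omega(N)$ and $O(N\log N)$, with or without the 2-layer facets. We do not know whether the logarithm can be removed, or whether Theorem 4 extends to the full range of $k$ in Theorem 3.
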